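\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\neff}{n_{\mathrm{eff}}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\EP}{\mathbb{E}_P}
\newcommand{\ED}{\mathbb{E}_{D_n}}

\title{Learning from stationary stochastic processes:\\ an oracle inequality from one greedy net}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the oracle inequality of Hang, Feng, Steinwart, and Suykens for regularized empirical risk minimization under a generalized Bernstein-type inequality. We choose a single net of the hypothesis set greedily, in order of regularized excess risk. The $j$-th point of this net then has a large deviation with probability of order at most $j^{-4}$, and one union bound replaces the whole peeling argument. The proof lowers the failure probability from $8Ce^{-\tau}$ to $2Ce^{-\tau}$ and removes one condition on the radius. As a by-product, we clarify a point in the original statement. Its proof tacitly uses the relation $c_\sigma\le 3c_B$ between the two Bernstein constants, and we show that the statement is false if no relation is imposed. Our theorem holds for all $c_\sigma,c_B>0$ and contains the original statement unchanged whenever $c_\sigma\le 32c_B$.
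\end{abstract}

\section{Introduction and Motivation}

In this paper, we consider regularized empirical risk minimization with dependent observations. An oracle inequality compares the risk of the learned function with that of a fixed competitor. To give fast rates, it has to be localized in two respects: functions with small excess risk have small variance, and functions with a small regularization term form a set of small entropy. A Bernstein-type inequality exploits the first fact directly. Exploiting the second is what makes the existing proofs long.

For geometrically $\alpha$-mixing processes, Steinwart and Christmann \cite{SC09} obtained an oracle inequality that is only partly localized in the regularizer. Hang and Steinwart \cite{HS14} sharpened it by peeling, and carried their technique over to $\mathcal C$-mixing processes in \cite{HS17}. Hang, Feng, Steinwart, and Suykens \cite[Theorem 1]{HFSS16} formulated the result for any stationary process that obeys a generalized Bernstein-type inequality. This is the theorem we reprove. Their assumption has since been adopted for deep networks by Kengne and Wade \cite{KW25}, and peeling is still the tool used in recent i.i.d.\ oracle inequalities of this family \cite{SLS26}. We know of no earlier proof of the theorem that is simpler than the original one.

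That proof distinguishes two ranges of the sample size, passes to a class of quotients, and cuts the hypothesis set into dyadic shells, each with its own net. It then invokes a peeling theorem from \cite{HS14}, and sums the error probabilities by estimating the ratios of consecutive terms. Our main contribution is an argument that needs none of these steps. We build one net by always choosing, among the functions not yet covered, one whose regularized excess risk is nearly minimal. Since few well-separated functions have small regularized risk, the $j$-th point comes with a risk level at least proportional to $\ln j$. This makes the Bernstein bounds summable over $j$. In addition, we handle the competitor by one direct use of the Bernstein-type inequality, without inverting it and without Young's inequality.

The ingredients have a history. A weighted union bound over a countable class is the basic device of complexity regularization, see Barron and Cover \cite{BC91} and, for mixing data, Modha and Masry \cite{MM96}. Closest in spirit to our argument are \cite{BHLL08,CB14}, where an uncountable class is replaced by a countable cover whose code lengths are dominated by the penalty. Our selection rule is the classical construction of a maximal separated set \cite{KT59}, with nearly extremal choices as in Vitali's covering lemma. The comparison of the competitor with its clipped version comes from the proof of \cite[Theorem 7.20]{SC08}. What we add is the observation that the greedy order produces suitable weights from the localized entropy bound alone.

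Our second contribution is a correction. The statement in \cite{HFSS16} does not restrict the two constants $c_\sigma$ and $c_B$ of the Bernstein-type inequality, but its proof uses $c_\sigma\le 3c_B$. We show by an example that the unrestricted statement is false. We prove it as printed for $c_\sigma\le 32c_B$, a range that contains all the constants listed in \cite{HFSS16}, and with one coefficient enlarged in all remaining cases.

Sections \ref{sec:prelim} and \ref{sec:bern} fix the assumptions on the learning method and on the data. Section \ref{sec:main} states the oracle inequality, Section \ref{sec:ex} contains an application and the counterexample, and Section \ref{sec:concl} concludes. The complete proof is in the Appendix.

\section{Preliminaries from Learning Theory}\label{sec:prelim}

We work in the setting of \cite{HFSS16}. The input space $X$ is a measurable space, the output space $Y\subset\mathbb R$ is closed, and a loss is a measurable map $L:X\times Y\times\mathbb R\to[0,\infty)$. Given $M>0$, we write $\hat t:=\max\{-M,\min\{t,M\}\}$ for the clipped value of $t\in\mathbb R$.

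\begin{assumption}\label{ass:loss}
There is an $M>0$ such that, for every $(x,y)\in X\times Y$, we have $L(x,y,\hat t\,)\le L(x,y,t)$ for all $t\in\mathbb R$, and
\[
L(x,y,t)\le 1,\qquad |L(x,y,t)-L(x,y,t')|\le|t-t'|,\qquad t,t'\in[-M,M].
\]
\end{assumption}

For measurable $f:X\to\mathbb R$, put $(L\circ f)(x,y):=L(x,y,f(x))$. The risk of $f$ under a distribution $P$ is $\R_{L,P}(f):=\EP\, L\circ f$. Its infimum over all measurable $f$ is $\R^*_{L,P}$, and a minimizer $f^*_{L,P}$ is called a Bayes decision function. We denote by $D_n$ the empirical measure of the observations $Z_1,\dots,Z_n\in X\times Y$.

Throughout, $\F$ is a set of bounded measurable functions on $X$ with $0\in\F$, and $\Upsilon:\F\to[0,\infty)$ is a regularizer with $\Upsilon(0)=0$.

\begin{definition}
Let $\delta\ge0$. A $\delta$-approximate clipped regularized empirical risk minimizer ($\delta$-CR-ERM) assigns to each sample a function $f_{D_n,\Upsilon}\in\F$ with
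\begin{equation}\label{eq:erm}
\Upsilon(f_{D_n,\Upsilon})+\R_{L,D_n}(\hat f_{D_n,\Upsilon})\le\inf_{f\in\F}\bigl(\Upsilon(f)+\R_{L,D_n}(f)\bigr)+\delta .
\end{equation}
\end{definition}

Clipping does not increase the loss, so ordinary empirical risk minimization (ERM) and support vector machines satisfy \eqref{eq:erm} with $\delta=0$.

Finally, $\mathcal N(T,\|\cdot\|_\infty,\varepsilon)$ is the least number of closed balls of radius $\varepsilon$ needed to cover $T$. We allow centers outside $T$. Requiring them to lie in $T$ can only increase this number, so Theorem \ref{thm:main} holds under either convention.

\section{Stationary Processes and the Bernstein-type Assumption}\label{sec:bern}

Let $\mathcal Z=(Z_i)_{i\ge1}$ be a stationary $X\times Y$-valued process on $(\Omega,\mathcal A,\mu)$, and let $P$ be the law of $Z_1$. The dependence structure enters only through the following assumption, in which $\neff=\neff(n)\in[1,n]$ is the effective number of observations.

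\begin{assumption}\label{ass:bern}
There are constants $n_0\ge1$ and $C,c_\sigma,c_B>0$ such that
\begin{equation}\label{eq:bern}
\mu\bigl(\ED h\ge t\bigr)\le C\exp\Bigl(-\frac{t^2\,\neff}{c_\sigma\sigma^2+c_B\,tB}\Bigr)
\end{equation}
for all $n\ge n_0$, $t>0$, $B>0$, $\sigma\ge0$, and all measurable $h:X\times Y\to\mathbb R$ with $\EP h=0$, $\EP h^2\le\sigma^2$, and $\|h\|_\infty\le B$.
\end{assumption}

As in the statement and proof of \cite[Theorem 1]{HFSS16}, the constants are common to all functions to which \eqref{eq:bern} is applied. For i.i.d.\ data, Bernstein's inequality gives $n_0=C=1$, $c_\sigma=2$, $c_B=2/3$, and $\neff=n$. Inequalities of the form \eqref{eq:bern} for six classes of mixing processes are collected in \cite[Section 3.3]{HFSS16}. The ratio $c_\sigma/c_B$ recorded there is $2$ for Markov chains, $4$ for $\phi$-mixing processes, and $3$ in every other case.

\section{The Oracle Inequality}\label{sec:main}

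We denote the regularized excess risk, its infimum, and its sublevel sets by
\begin{gather*}
\Gamma(f):=\Upsilon(f)+\R_{L,P}(\hat f\,)-\R^*_{L,P},\\
r^*:=\inf_{f\in\F}\Gamma(f),\qquad \F_s:=\{f\in\F:\Gamma(f)\le s\}.
\end{gather*}
The capacity condition of \cite{HFSS16} asks for a $p\in(0,1]$ and a function $\varphi:(0,\infty)\to(0,\infty)$ with
\begin{equation}\label{eq:cover}
\ln\mathcal N(\F_s,\|\cdot\|_\infty,\varepsilon)\le\varphi(\varepsilon)\,s^p,\qquad \varepsilon>0,\ s>r^*.
\end{equation}

\begin{thm}\label{thm:main}
Suppose that Assumptions \ref{ass:loss} and \ref{ass:bern} and condition \eqref{eq:cover} hold. Suppose also that, for a Bayes decision function $f^*_{L,P}$ and some $\vartheta\in[0,1]$ and $V\ge1$,
\begin{equation}\label{eq:var}
\EP(L\circ\hat f-L\circ f^*_{L,P})^2\le V\bigl(\EP(L\circ\hat f-L\circ f^*_{L,P})\bigr)^\vartheta,\qquad f\in\F .
\end{equation}
Fix $f_0\in\F$ and $B_0\ge1$ with $\|L\circ f_0\|_\infty\le B_0$, and put
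\[
c_V:=64(4c_\sigma V+c_B),\qquad c_0:=\max\{8c_B,\ c_\sigma/4\}.
\]
Let $\varepsilon>0$, $\delta\ge0$, $\tau\ge1$, $n\ge n_0$, and let $r\in(0,1]$ satisfy
\begin{equation}\label{eq:radius}
r\ge\max\biggl\{\Bigl(\frac{c_V(\tau+\varphi(\varepsilon/2)2^pr^p)}{\neff}\Bigr)^{\frac1{2-\vartheta}},\ \frac{c_0B_0\tau}{\neff}\biggr\}.
\end{equation}
Then, on an event of probability at least $1-2Ce^{-\tau}$, every $\delta$-CR-ERM satisfies
\begin{equation}\label{eq:oracle}
\Gamma(f_{D_n,\Upsilon})<2\Upsilon(f_0)+4\R_{L,P}(f_0)-4\R^*_{L,P}+4r+5\varepsilon+2\delta .
\end{equation}
\end{thm}

We postpone the proof to the Appendix and first compare the statement with \cite[Theorem 1]{HFSS16}. That theorem asserts \eqref{eq:oracle} with probability at least $1-8Ce^{-\tau}$, requires $r\ge r^*$ in addition, and has $8c_B$ in place of $c_0$. If $c_\sigma\le32c_B$, then $c_0=8c_B$, and so Theorem \ref{thm:main} contains it with all its constants.

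The original proof covers the smaller range $c_\sigma\le3c_B$, since its estimate of the first stochastic term replaces $c_\sigma/4+c_B$ by $7c_B/4$. We have not optimized the factor $32$. However, Example \ref{ex:counter} shows that $c_0$ cannot be replaced by $8c_B$ for all values of the constants.

\section{An Application and a Counterexample}\label{sec:ex}

We first recall, following \cite[Example 2]{HFSS16}, how the theorem applies to kernel methods.

\begin{example}[Generic Kernels]
Let $\F$ be a subset of a reproducing kernel Hilbert space $H$, and let $\Upsilon=\lambda\|\cdot\|_H^2$ with $\lambda>0$. Assume that the unit ball of $H$ satisfies $\ln\mathcal N(B_H,\|\cdot\|_\infty,\varepsilon)\le a\varepsilon^{-2p}$ for some $a>0$, $p\in(0,1)$, and all $\varepsilon>0$. Since $\F_s\subset(s/\lambda)^{1/2}B_H$, condition \eqref{eq:cover} holds with $\varphi(\varepsilon)=a\lambda^{-p}\varepsilon^{-2p}$. For $\vartheta=1$, condition \eqref{eq:radius} therefore follows from
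\[
r\ge\max\biggl\{\Bigl(\frac{2^{1+3p}ac_V}{\lambda^p\varepsilon^{2p}\neff}\Bigr)^{\frac1{1-p}},\ \frac{2c_V\tau}{\neff},\ \frac{c_0B_0\tau}{\neff}\biggr\}.
\]
The coefficient $c_0$ enters only as a constant factor, so it has no effect on the resulting learning rates.
\end{example}

The second example shows that the statement in \cite{HFSS16} needs some relation between $c_\sigma$ and $c_B$, even for independent data.

\begin{example}[Unbalanced Constants]\label{ex:counter}
Let $\mathcal Z$ be i.i.d., and put $\psi(u):=(1+u)\ln(1+u)-u$. For $h$ as in Assumption \ref{ass:bern} with $\sigma>0$, Bennett's inequality \cite{Be62} states that
\[
\mu(\ED h\ge t)\le\exp\bigl(-n\sigma^2B^{-2}\,\psi(tB/\sigma^2)\bigr).
\]
Take $c_B:=1/4000$. The continuous function $u\mapsto u^2/\psi(u)-c_Bu$ tends to $2$ as $u\to0$ and to $-\infty$ as $u\to\infty$. Hence its supremum $c_\sigma$ over $(0,\infty)$ is finite, and $\psi(u)\ge u^2/(c_\sigma+c_Bu)$. The case $\sigma=0$ being trivial, Assumption \ref{ass:bern} holds with these constants, $n_0=C=1$, and $\neff=n$.

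Now let the inputs be uniform on $X=[0,1]$, and let $Y=\{1\}$, $M=1$, and $L(x,y,t)=|y-t|/2$. Then Assumption \ref{ass:loss} holds, $f^*_{L,P}=1$, and $\R^*_{L,P}=0$. For a given $n$, put
\[
I:=[0,1/(10n)],\qquad f_0:=1+2n\mathbf 1_I,\qquad \F:=\{0,f_0\},\qquad\Upsilon:=0 .
\]
Since $L\circ f_0=n\mathbf 1_I$, we have $\R_{L,P}(f_0)=1/10$ and may take $B_0=n$. Moreover, $\Gamma(f_0)=0=r^*$ and $\Gamma(0)=1/2$. Thus \eqref{eq:cover} holds with $p=1$ and $\varphi\equiv2$, and \eqref{eq:var} holds with $V=\vartheta=1$.

Choose $\tau=5$, $\delta=0$, and $r=\varepsilon=1/100$. Then $8c_BB_0\tau/n=r$, and the first term in \eqref{eq:radius} is below $r$ for large $n$. So all hypotheses of \cite[Theorem 1]{HFSS16} are met, and the right-hand side of \eqref{eq:oracle} equals $0.49$. With probability at least $1-e^{-1/10}>0.09$, some input falls into $I$. In that case $\R_{L,D_n}(f_0)\ge1>\R_{L,D_n}(0)$, so ERM returns the function $0$, and \eqref{eq:oracle} fails. The failure probability allowed by \cite[Theorem 1]{HFSS16} is only $8e^{-5}<0.06$.
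\end{example}

\section{Conclusions}\label{sec:concl}

We have derived the oracle inequality of \cite{HFSS16}, with a necessary correction for large $c_\sigma/c_B$, from one net and one union bound. Once the net is ordered by regularized excess risk, a single number attached to each point controls both its variance and its position in the list. This yields both kinds of localization at once.

\appendix
\section*{Appendix}
\subsection*{Proof of Theorem \ref{thm:main} in Section \ref{sec:main}}

We construct the net, apply \eqref{eq:bern} to each of its points and to $f_0$, and insert the results into \eqref{eq:erm}. No outside result is used.

Clipping $f^*_{L,P}$ cannot increase its loss at any point and cannot decrease its risk, so it changes $L\circ f^*_{L,P}$ only on a $P$-null set. We may therefore assume $|f^*_{L,P}|\le M$. Write $h_f:=L\circ f-L\circ f^*_{L,P}$. Then $\Gamma(f)=\Upsilon(f)+\EP h_{\hat f}$, with both summands nonnegative, and Assumption \ref{ass:loss} gives
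\begin{equation}\label{eq:lip}
\|h_{\hat f}\|_\infty\le1,\qquad\|h_{\hat f}-h_{\hat g}\|_\infty\le\|f-g\|_\infty,\qquad f,g\in\F .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\textbf{Choosing the Net.}
For $j=1,2,\dots$, let $U_j$ be the set of all $f\in\F$ at distance more than $\varepsilon$ from each of the points $g_1,\dots,g_{j-1}$ already chosen, so that $U_1=\F$. Stop if $U_j$ is empty. Otherwise put
\[
s_j:=r+\inf_{f\in U_j}\Gamma(f)
\]
and choose $g_j\in U_j$ with $\Gamma(g_j)\le s_j$. These choices do not depend on the sample. Note that $s_j\ge r$ and $s_j>r^*$.

The sets $U_j$ shrink, so the $s_j$ are nondecreasing and $g_1,\dots,g_j\in\F_{s_j}$. A ball of radius $\varepsilon/2$ contains at most one of these $j$ points. Hence \eqref{eq:cover} yields
\begin{equation}\label{eq:rank}
\ln j\le\varphi(\varepsilon/2)\,s_j^p .
\end{equation}
Now fix $f\in\F$. As long as $f\in U_j$, we have $s_j\le\Gamma(f)+r$, which bounds $j$ by \eqref{eq:rank}. So there is a last index $j$ with $f\in U_j$, and for this index
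\begin{equation}\label{eq:net}
\|f-g_j\|_\infty\le\varepsilon\qquad\text{and}\qquad s_j\le\Gamma(f)+r .
\end{equation}

\textbf{One Union Bound.}
Apply \eqref{eq:bern} to $\EP h_{\hat g_j}-h_{\hat g_j}$ with $t=s_j/8$. By \eqref{eq:var} and \eqref{eq:lip}, we may take $\sigma^2=Vs_j^\vartheta$ and $B=2$. Since $r\le s_j$ and $r\le1$, both $s_j^\vartheta$ and $s_j$ are at most $s_jr^{\vartheta-1}$. The fraction in \eqref{eq:bern} is therefore
\[
\frac{\neff\,s_j^2}{64c_\sigma Vs_j^\vartheta+16c_Bs_j}
\ge\frac{4\neff\,r^{2-\vartheta}}{c_V}\cdot\frac{s_j}{r}
\ge4\bigl(\tau+\varphi(\varepsilon/2)r^p\bigr)\frac{s_j}{r}
\ge4\tau+4\ln j .
\]
Here the second step uses \eqref{eq:radius}, and the third uses $s_j/r\ge(s_j/r)^p\ge1$ and \eqref{eq:rank}. Thus, outside an event of probability at most $Ce^{-4\tau}\sum_{j\ge1}j^{-4}\le Ce^{-\tau}$, we have $\EP h_{\hat g_j}-\ED h_{\hat g_j}<s_j/8$ for all $j$. By \eqref{eq:lip} and \eqref{eq:net}, this implies
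\begin{equation}\label{eq:uniform}
\EP h_{\hat f}-\ED h_{\hat f}<\frac{\Gamma(f)+r}{8}+2\varepsilon\qquad\text{for all }f\in\F .
\end{equation}

\textbf{Estimating the Competitor.}
Put $A:=\EP h_{f_0}=\R_{L,P}(f_0)-\R^*_{L,P}$ and $s:=A+r$. From $-1\le h_{\hat f_0}\le h_{f_0}\le B_0$ we obtain $\|h_{f_0}-A\|_\infty\le2B_0$ and
\[
h_{f_0}^2\le h_{\hat f_0}^2+2B_0\,(h_{f_0}-h_{\hat f_0}).
\]
Since $0\le\EP h_{\hat f_0}\le A\le s$, it follows from \eqref{eq:var} that $\EP h_{f_0}^2\le Vs^\vartheta+2B_0A$. Apply \eqref{eq:bern} to $h_{f_0}-A$ with this bound as $\sigma^2$, with $B=2B_0$, and with $t=2s$. By \eqref{eq:radius} and $4rA\le s^2$,
\[
\frac{\tau}{\neff}\bigl(c_\sigma Vs^\vartheta+2c_\sigma B_0A+4c_BB_0s\bigr)
\le r^{2-\vartheta}s^\vartheta+8rA+\frac{rs}{2}
\le s^2+2s^2+\frac{s^2}{2}\le t^2 .
\]
So the fraction in \eqref{eq:bern} is at least $\tau$, and outside an event of probability at most $Ce^{-\tau}$ we have
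\begin{equation}\label{eq:comp}
\ED h_{f_0}<A+2s=3A+2r .
\end{equation}

\textbf{Combining the Estimates.}
With probability at least $1-2Ce^{-\tau}$, both \eqref{eq:uniform} and \eqref{eq:comp} hold. For $f:=f_{D_n,\Upsilon}$, inequalities \eqref{eq:erm} and \eqref{eq:comp} then give
\[
\Upsilon(f)+\ED h_{\hat f}\le\Upsilon(f_0)+\ED h_{f_0}+\delta<\Upsilon(f_0)+3A+2r+\delta .
\]
Adding \eqref{eq:uniform} and moving $\Gamma(f)/8$ to the left, we find
\[
\tfrac78\,\Gamma(f)<\Upsilon(f_0)+3A+\tfrac{17}{8}\,r+2\varepsilon+\delta .
\]
After multiplication by $8/7$, each coefficient on the right is smaller than its counterpart in \eqref{eq:oracle}.
\end{proof}

\end{document}
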